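# Optimal exponential improvements for reinforcement learning without oraculization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum agents can learn some task environments exponentially faster than classical agents. The separation of Dunjko, Liu, Wu and Taylor, however, lets the agent take over the memory of the environment, and its quantum phase must avoid every random transition. We remove both requirements and make the separation optimal. Our environments measure their state after every step, and all their transitions are random. The agent has one qubit, which may be dephased at any constant rate below one. With $S$ states and $A$ actions, it finds an exactly optimal policy in $O(\log S)$ steps. A classical agent needs $\Omega(SA)$ episodes to see a single reward, and $\Omega(S)$ samples even if it has a simulator. The first of these bounds matches, up to logarithms, the cost of learning an arbitrary environment with the same parameters. For two actions the quantum bound is tight, as is its dependence on the noise. We also show that randomness is necessary for a speed-up of this kind, and we extend the exponential speed-up to a class of tasks that contains a combination lock with rich observations.

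## 1 Introduction

A basic question in quantum machine learning is whether a quantum learner can make do with less experience than a classical one. In reinforcement learning (RL), experience is counted in interactions with a task environment, usually a Markov decision process (MDP). If the interaction is entirely classical, a quantum agent can save computation, but not interactions [2]. Some quantum access is therefore required, and one would like to know how little suffices.

Dunjko, Taylor and Briegel [2] obtained quadratic savings by *oraculization*. The agent collects the registers that the environment discards (scavenging), alters its workspace (hijacking), and erases the record of an episode. The episode then acts as a unitary oracle. Dunjko, Liu, Wu and Taylor [1] combined this with Simon's problem. For interactive MDPs with $S$ states, they separated $O(\log^2S)$ quantum steps from $S^{1/4}/\mathrm{polylog}\,S$ classical steps. Their quantum phase stays inside a deterministic sub-MDP. They asked about environments whose randomness cannot be avoided, and about speed-ups that use the environmental maps directly, without passing through oracle identification.

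Later algorithms treat stochastic MDPs through coherent transition oracles [3, 4, 5]. They save polynomial factors in the number of samples needed for a given accuracy. Separations based on the discrete logarithm [6] are conditional and concern running time. One could also replace Simon's problem by a stronger oracle separation [7], or by one that tolerates noise [8]. We will see that no choice of oracle gives the embedding of [1] a superpolynomial speed-up under the access studied here.

We call this *measured access*. States, percepts and rewards are classical after every step, and the environment is never reversed. The system that carried the action is handed back, with a fraction $\lambda>0$ of the coherence that the new state leaves intact. Our main result, Theorem 2, compares with that of [1] as follows.

| | Ref. [1] | This work |
|---|---|---|
| Access | oraculization of whole episodes | return of one action qubit |
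| Noise | none | any visibility $\lambda>0$ |
| Random transitions | one optional action | all |
| Quantum cost | $O(\log^2S)$ steps | $O(\lambda^{-2}\log S)$ steps, tight for $A=2$ |
| Classical cost | $S^{1/4}/\mathrm{polylog}\,S$ steps | $\Omega(SA)$ episodes, tight up to logarithms |

Randomness inside an oracle can destroy a speed-up [9], but Harrow and Rosenbaum [10] showed that it can also create one; see also [11]. Theirs is the closest precedent for our mechanism. Their oracles have identical classical behaviour and differ only on superpositions. Here the quantum map is a fixed function of the transition probabilities, so it holds no information beyond the MDP. A single qubit also gives exponential advantages in the different setting of signal sensing [12].

Several of our tools are borrowed. We estimate overlaps of distributions by the interference test of Aharonov and Ta-Shma [13]. We hide these overlaps by moment matching, as in [14], and protect a key by the coset coding of Ozarow and Wyner [15]. Learning a key in one part of a task and using it in another was suggested in [1], and resembles the cheat sheets of [16].

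Section 2 gives the background and Section 3 the criteria for interactive tasks. Section 4 contains the constructions and results, which are discussed in Section 5. The longer proofs are in the appendices.

## 2 Technical background

### 2.1 Environments and learning efficiency

An MDP has $S$ fully observed states, actions $0,\dots,A-1$, and transition probabilities $P(s'|s,a)$. The reward is determined by the state entered. An *episode* runs from a designated set of root states until the next visit to that set.

We use the episodic form of learning efficiency. An agent is *$(\epsilon,\delta)$-efficient after $p$ episodes* if, with probability at least $1-\delta$ over those episodes, the conditional expected reward of each later episode is within $\epsilon$ of the optimum.

A *simulator*, or generative model, returns a sample from $P(\cdot|s,a)$ for any requested pair $(s,a)$. When a simulator is allowed, ordinary steps count as calls to it. Classical agents have unlimited computing power and know the distribution from which the MDP is drawn. We write $[m]=\{1,\dots,m\}$.

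### 2.2 Measured access

The action is sent in a *carrier* with orthonormal basis $\{|a\rangle\}$. Put

$$
K_{s'|s}=\sum_a\sqrt{P(s'|s,a)}\,|a\rangle\langle a|,
\qquad
\mathcal D_\lambda(\varrho)=\lambda\varrho+(1-\lambda)\,\mathrm{diag}(\varrho).
$$

In state $s$, the environment applies the instrument

$$
\varrho\longmapsto K_{s'|s}\,\mathcal D_\lambda(\varrho)\,K_{s'|s}. \tag{1}
$$

It moves to the classical outcome $s'$, announces $s'$ and the reward, and returns the carrier. On classical actions this reproduces the MDP, so it is a quantum realization in the sense of [1]. The environment may keep a permanent record of all its states.

We call $\lambda$ the *visibility*. At $\lambda=1$, Eq. (1) is the Lüders instrument of the transition. It is obtained by applying

$$
|a\rangle\mapsto|a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle \tag{2}
$$

once and measuring $s'$. In general, the environment also reads the action outright with probability $1-\lambda$, without telling the agent. At $\lambda=0$ the action is always measured. A classical agent can then imitate any quantum agent by storing its density matrix.

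Sometimes the new state has the form $(r,f(s,r,a))$, where the coins $r$ do not depend on the action. In that case no coherent sampling is needed. The environment tosses $r$ classically, computes $f$ reversibly from the action, and reads the result.

### 2.3 The overlap test

The *overlap* of two actions at $s$ is

$$
F_s(a,a')=\sum_{s'}\sqrt{P(s'|s,a)P(s'|s,a')}.
$$

To test it, the agent sends $(|a\rangle+|a'\rangle)/\sqrt2$ and measures the returned carrier in the basis $(|a\rangle\pm|a'\rangle)/\sqrt2$. Write $Y=1$ for the outcome $+$, and $Y=0$ otherwise. Summed over $s'$, Eq. (1) multiplies the off-diagonal entries by $\lambda F_s(a,a')$. Hence

$$
\Pr[Y=1]=\frac{1+\lambda F_s(a,a')}{2}. \tag{3}
$$

A *one-qubit agent* uses only classical actions and such tests. It keeps no quantum memory between steps.

## 3 Interactive tasks with unavoidable randomness

To exclude oracle problems in disguise, Ref. [1] imposes three criteria, which we paraphrase.

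- *a)* The number of moves between rewards grows with the instance size.
- *b)* Each move affects both the later states and the eventual reward.
- *c)* The right move depends on the current state, so no fixed action sequence is optimal.

We read b) and c) along the trajectories of an optimal agent, as one must for the examples of [1]. We add a fourth criterion, which leaves no deterministic sub-MDP for the agent to use.

- *d)* $P(s'|s,a)\le1/2$ for all $s,a,s'$.

## 4 Interactive environments with an optimal speed-up

### 4.1 From a hidden key to an environment

Let $n$ be sufficiently large and $N=2^n$. Let $A$ be a power of two with $2\le A\le N/n^2$, and put $\kappa=\log_2(NA)=\Theta(n)$. All implied constants are absolute.

The environment has a tree with one rewarding exit, specified by a $\kappa$-bit key. It also has *probe* states, whose overlaps encode that key. We first describe the parts common to our two families, and then their probes.

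**Encoding the key.** The key should be recoverable from a noisy codeword, but independent of any small part of it.

**Lemma 1.** *There are a constant $\rho>0$, integers $L,d=\Theta(\kappa)$, and matrices $E\in\mathbb F_2^{L\times3\kappa}$ and $D\in\mathbb F_2^{\kappa\times3\kappa}$ with the following properties.*

1. *Every $z$ can be recovered in polynomial time from any string that differs from $Ez$ in fewer than $\rho L$ places.*
2. *For uniform $z$, the string $Dz$ is uniform and independent of the view of any randomized procedure that adaptively reads at most $d$ bits of $Ez$.*

The proof is in Appendix A.1. The matrices are fixed and public. We draw $z$ uniformly, and call $\sigma=Dz$ the *key* and $c=Ez$ the *codeword*.

**The common skeleton.** There are three kinds of state:

- roots $(j,u)$, with $j\in\{0,\dots,N\}$;
- tree states $(v,u)$, with $v$ a binary string of length at most $n$;
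- probes $x=(i,e,m)$, with $i\in[L]$, $e\in\{0,1\}$ and $m\in[\lfloor N/(2L)\rfloor]$.

The *cue* $u$ is a fair bit, drawn afresh whenever a root or tree state is entered. The number $J$ of probes lies between $N/2$ and $N$, so $S=6N+J\le7N$. The *type* of a probe is the hidden bit $b(x)=c_i\oplus e$.

At a state with cue $u$, let $\bar a$ be the action $a$ with its last bit flipped if $u=1$. The transitions are as follows.

1. At a root, an even $\bar a$ leads to the top of the tree. An odd $\bar a$ leads to a uniformly random probe.
2. At a tree state with $|v|<n$, the parity of $\bar a$ is appended to $v$.
3. At a tree state with $|v|=n$, the $\kappa$-bit string $v\bar a$ is a *guess*. If it equals $\sigma$, the next state is a root with $j=0$, which gives reward 1. Otherwise it is a root with uniform $j\in[N]$.
4. A probe leads to a root with $j\in[N]$, distributed as specified below.

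There are no other rewards. The interaction starts at a uniformly random root with $j\neq0$.

**Probes made of classical coins: the family $\mathcal K_1$.** Take $A=2$, and identify $[N]$ with $[N/2]\times\{0,1\}$. Each probe has its own uniformly random function $g_x:[N/2]\to\{0,1\}$, fixed as part of the MDP. On action $a$ the environment draws a uniform $r$ and sets

$$
j=\begin{cases}(r,\ g_x(r)\oplus a),& b(x)=0,\\ (r,\ g_x(r)),& b(x)=1.\end{cases}
$$

Thus $F_x(0,1)=b(x)$. The only coherent operation that a probe requires is at most one controlled-NOT gate. A classical agent learns nothing about the type until a pair $(x,r)$ repeats. With a simulator, however, it could force a repeat in $O(\sqrt N)$ calls.

**Probes with matched moments: the family $\mathcal K_2$.** To resist simulators, and to allow many actions, we use the following lemma. It is proved in Appendix A.2.

**Lemma 2.** *For every $k\ge2$ there are finitely supported distributions $\mu_0,\mu_1$ on $[0,1]$ whose moments agree up to order $k$. Their common mean $\nu$ is at least $1/k^2$, and*

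$$
\mathbb E_{\mu_1}\sqrt p-\mathbb E_{\mu_0}\sqrt p\ \ge\ \sqrt\nu/45 .
$$

Take $k=5n$. A *table* $(p_1,\dots,p_N)$ in the support of $\mu_b^{\otimes N}$ is *good* if the averages of $p_j$ and of $\sqrt{p_j}$ are within $N^{-1/3}$ of their expectations under $\mu_b$. By Hoeffding's inequality, a random table fails to be good with probability at most $4\exp(-2N^{1/3})$.

Each probe of type $b$ independently receives a table from $\mu_b^{\otimes N}$, conditioned on being good. An even action gives a uniform $j\in[N]$. An odd action gives $j$ with probability $p_j/\sum_lp_l$. Therefore

$$
F_x(0,1)=\frac{N^{-1}\sum_j\sqrt{p_j}}{\big(N^{-1}\sum_jp_j\big)^{1/2}}
=\frac{\mathbb E_{\mu_b}\sqrt p}{\sqrt\nu}+O(k^2N^{-1/3}).
$$

In either family, then, there are numbers $f_0,f_1$ such that

$$
F_x(0,1)\le f_0\ \text{ for type }0,\qquad
F_x(0,1)\ge f_1\ \text{ for type }1,\qquad
f_1-f_0\ge\tfrac1{50}. \tag{4}
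$$

### 4.2 Exponential speed-up from one qubit

**Classical agents can only guess.** Trying $q$ different keys succeeds with probability $q/(NA)$. Appendix B shows that the probes are worth at most one extra guess.

**Theorem 1.** *Draw an MDP from $\mathcal K_1$ or $\mathcal K_2$ as above. For every $q$, any classical agent receives a reward during its first $q$ episodes with probability at most*

$$
\frac{q+1}{NA}.
$$

*For $\mathcal K_2$, the same bound holds for agents making $q\le\alpha N$ simulator calls, where $\alpha>0$ is an absolute constant.*

**The quantum agent reads the key.** The agent repeats a two-step episode $T$ times. It moves to a random probe $(i,e,m)$, tests the overlap of actions 0 and 1, and records $Y\oplus e$ as a vote for $c_i$. It then takes the majority at each position, decodes $z$, and computes $\sigma$.

Fix any member of either family. The rounds are independent and identically distributed, and $i$ is uniform. A vote is correct exactly when $Y=b(x)$. Given $i$, the type is uniform, because $e$ is. By (3) and (4), the vote is therefore correct with probability at least

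$$
\frac12\cdot\frac{1+\lambda f_1}{2}+\frac12\cdot\frac{1-\lambda f_0}{2}\ \ge\ \frac12+\frac{\lambda}{200}.
$$

If decoding fails, there is a set $I$ of at least $\rho L$ positions, none of which has a strict majority of correct votes. Fix a set $I$ of this size. Score a round $+1$ for a correct vote in $I$, $-1$ for a wrong vote in $I$, and $0$ otherwise. The mean score is at least $\rho\lambda/100$. By Hoeffding's inequality, the total is nonpositive with probability at most $\exp(-T\rho^2\lambda^2/20000)$. A union bound over at most $2^L$ sets shows that

$$
T=O\big(\lambda^{-2}(n+\log(1/\delta))\big)
$$

rounds give $\sigma$ with probability at least $1-\delta$. From then on, the agent plays classically and is rewarded in every episode.

**The criteria.** A rewarded episode has $n+2$ steps, which gives a). At each of these steps, changing the parity of the action changes the next state and forfeits the reward, which gives b). The two cue values have disjoint sets of optimal actions, which gives c). In fact, a fixed action sequence wins an episode with probability at most $2^{-(n+2)}$. Every transition draws a fresh cue or a uniform probe, which gives d).

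An agent that is $(\epsilon,\delta)$-efficient after $p$ episodes is rewarded in episode $p+1$ with probability at least $(1-\epsilon)(1-\delta)$. Similarly, a policy found with a simulator can be run for one episode using $n+2$ more calls. Combining these remarks with Theorem 1 proves our main result.

**Theorem 2 (main).** *For all sufficiently large $N=2^n$ and every power of two $A$ with $2\le A\le N/n^2$, the MDPs in $\mathcal K_2$ have $S=\Theta(N)$ states, $A$ actions and episodes of at most $n+2$ steps. They satisfy a)–d), and the following hold.*

1. *Under measured access with visibility $\lambda>0$, a one-qubit agent finds an exactly optimal policy in every member, with probability at least $1-\delta$, in $O(\lambda^{-2}\log(S/\delta))$ steps. Its running time is polynomial in this bound.*
2. *A classical agent that is $(\epsilon,\delta)$-efficient after $p$ episodes in every member has $p\ge(1-\epsilon)(1-\delta)SA/7-2$.*
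3. *For constant $\epsilon,\delta<1$, a classical agent with a simulator needs $\Omega(S)$ calls to find an $\epsilon$-optimal policy with probability $1-\delta$ in every member.*

*For $A=2$, all claims except item 3 also hold for $\mathcal K_1$.*

The families do not depend on $\lambda$. The separation remains exponential even for $\lambda=1/\mathrm{poly}(n)$.

### 4.3 Limits on the speed-up

**The classical bound.** For constant $\epsilon$ and $\delta$, a classical agent can learn any MDP with episodes of length at most $H$ in $SA\cdot\mathrm{poly}(H,\log SA)$ episodes [18]. Here $H=O(\log S)$. No family with these parameters can therefore improve item 2 by more than a polylogarithmic factor.

**The quantum bound.** The next result applies to agents with arbitrary quantum memory. It is proved in Appendix C.1.

**Theorem 3.** *Consider any distribution over two-action MDPs, and any agent that acts classically after its first $T$ steps. Let $X$ be an event in its classical record, with probability $P_\lambda(X)$ at visibility $\lambda$. Then*

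$$
P_\lambda(X)^2\le(1+\lambda^2)^T\,P_0(X).
$$

*In particular, for $A=2$, finding an optimal policy in $\mathcal K_1$ or $\mathcal K_2$ with probability $1/2$ takes $\Omega(\min\{\lambda^{-2}\log S,\sqrt S\})$ steps.*

**Randomness is necessary.** Say that an MDP has *branching* $B$ if each state-action pair has at most $B$ possible successors. Appendix C.2 proves the following.

**Theorem 4.** *In an MDP with branching $B$, the output of any $T$-step agent with measured access can be sampled classically, within total variation distance $\delta$, using $O(ABT^3/\delta^2)$ simulator calls. Calls are made only at states that have already been observed.*

The Simon environment of [1] has $A=3$ and $B=O(n)$. Any observed state can be reached again in $O(n)$ steps by replaying actions, so no simulator is needed. Measured access thus gives at most a polynomial gain there, and this remains true for any other oracle placed at the leaves. In the other direction, item 3 of Theorem 2 shows that the linear dependence on $B$ is optimal up to logarithms, since there $B\le2N$.

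### 4.4 Speed-ups in less engineered tasks

The probes were designed to make the bounds tight. The overlap test is also useful when no key has been planted, because a good action often stands out by having different consequences from the others.

In this subsection, episodes have exactly $H$ steps and start from a fixed distribution. The state shows the step number, and the rewards from any state to the end of the episode sum to a number in $[0,1]$. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$ be the expected reward lost by playing $a$ at $s$ and optimally afterwards. Let $\bar F_s(a)$ be the average of $F_s(a,a')$ over $a'\ne a$.

Let $\pi^*$ be a deterministic policy that is optimal from every state. We call it a *$\theta$-outlier* if

$$
\bar F_s(a)-\bar F_s(\pi^*(s))\ \ge\ \theta\,\Delta(s,a)^2\qquad\text{for all }s,a. \tag{5}
$$

For example, suppose that $A\ge3$ and that, at each state, all actions other than $\pi^*(s)$ have the same transition law. Let $F$ be their overlap with $\pi^*(s)$. The loss $\Delta$ is at most the total variation distance between the two laws, so $\Delta^2\le1-F^2\le2(1-F)$. For $a\neq\pi^*(s)$, the left side of (5) equals $(1-F)(A-2)/(A-1)$. Hence (5) holds with $\theta=1/4$, whatever the two laws are.

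**Theorem 5.** *Let $\Pi$ be a known finite class of deterministic policies that contains a $\theta$-outlier. With probability at least $1-\delta$, a one-qubit agent finds an $\epsilon$-optimal mixture of policies in*

$$
O\!\left(\frac{A^2H^4\log(|\Pi|/\delta)}{\lambda^2\theta^2\epsilon^4}\right)
$$

*episodes, independently of $S$. There is a distribution over such tasks, with $A=3$, $\theta=1/4$ and $|\Pi|=3^H$, on which any classical agent is rewarded within $q$ episodes with probability at most $2q\,3^{-H}$.*

The proof is in Appendix D. The hard task is a combination lock with randomly labelled states, of the kind used for classical lower bounds [20].

## 5 Discussion

An exponential gain in learning efficiency requires neither coherent episodes nor control over the memory of the environment. It suffices that one action qubit comes back with some of its coherence. Randomness is what makes this useful. A classical agent compares two actions by trying both under the same circumstances, and a random environment rarely repeats its circumstances. The overlap test makes the comparison in one visit.

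The return of the carrier remains an assumption, and can be seen as the last remnant of scavenging. No speed-up can hold for all realizations of an MDP, since one of them measures every action. We have proved the matching quantum lower bound only for two actions, and the bound against simulators is $\Omega(S)$, not $\Omega(SA)$. It would be interesting to settle both cases for larger action sets, and to find conditions broader than (5) under which overlaps reveal good actions.

## Appendix A: The code and the probes

### A.1 Proof of Lemma 1

There are binary linear codes of every dimension $m$ and length $O(m)$ that correct a constant fraction of errors in polynomial time. Justesen codes [17] and their subcodes will do. Let $E$ generate such a code of dimension $3\kappa$. This gives item 1.

Put $d=\lfloor\tau L\rfloor$, with the constant $\tau>0$ so small that $\sum_{t\le d}\binom Lt\le2^\kappa$. Choose $D$ uniformly at random. The sum of any fixed nonempty set of its rows is uniform in $\mathbb F_2^{3\kappa}$. The probability that some such sum equals a sum of at most $d$ rows of $E$, the empty sum included, is at most $2^\kappa2^\kappa2^{-3\kappa}<1$. Fix a $D$ for which this does not happen.

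Let $E_I$ consist of at most $d$ rows of $E$. No nonempty sum of rows of $D$ lies in the row space of $E_I$, so none vanishes on $\ker E_I$. Thus $D$ maps $\ker E_I$ onto $\mathbb F_2^\kappa$.

Now fix the coins of the reading procedure. The strings $z$ that produce a given view form a coset of some such $\ker E_I$. On that coset $Dz$ is uniform. ∎

### A.2 Proof of Lemma 2

We sample the Fejér–Korovkin kernel on two interlaced grids. Put $\xi_t=\sqrt{2/k}\,\sin(\pi t/k)$ and

$$
W(\phi)=\Big|\sum_{t=1}^{k-1}\xi_te^{it\phi}\Big|^2=\sum_{|l|\le k-2}W_le^{il\phi}.
$$

All $W_l$ are nonnegative, and $W_0=1$. The identity $\xi_{t-1}+\xi_{t+1}=2\cos(\pi/k)\xi_t$, with $\xi_0=\xi_k=0$, gives $W_{\pm1}=\cos(\pi/k)$. Since $\tan y\le4y/\pi$ on $[0,\pi/4]$,

$$
\sum_lW_l=W(0)=\frac2k\cot^2\frac{\pi}{2k}\ \ge\ \frac k2 .
$$

For $b\in\{0,1\}$, let $G_b=\{\pi(j+b/2)/k:\ 0\le j<2k\}$. If $f=\sum_mf_me^{im\phi}$ converges absolutely, then

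$$
\frac1{2k}\sum_{\phi\in G_b}f(\phi)=\sum_{r\in\mathbb Z}(-1)^{rb}f_{2kr}. \tag{6}
$$

Define $\mu_b$ by choosing $\phi\in G_b$ with probability $W(\phi)/(2k)$ and setting $p=\sin^2(\phi/2)$.

For $0\le t\le k$, the trigonometric polynomial $Wp^t$ has degree less than $2k$. By (6), its average on either grid is its constant coefficient. So both $\mu_b$ are probability distributions, their moments agree up to order $k$, and

$$
\nu=\frac{1-W_1}{2}=\sin^2\frac{\pi}{2k},\qquad \frac1k\le\sqrt\nu\le\frac{\pi}{2k}.
$$

Next take $f=W\sqrt p$. The Fourier series $|\sin(\phi/2)|=\frac2\pi\sum_{l\in\mathbb Z}e^{il\phi}/(1-4l^2)$ gives

$$
f_m=\frac2\pi\sum_{|l|\le k-2}\frac{W_l}{1-4(m-l)^2}.
$$

This is negative whenever $|m|\ge2k$. For $m=\pm2k$ we have $|m-l|\le3k$, so

$$
-f_{\pm2k}\ge\frac2\pi\cdot\frac{k/2}{36k^2}=\frac1{36\pi k}.
$$

By (6),

$$
\mathbb E_{\mu_1}\sqrt p-\mathbb E_{\mu_0}\sqrt p=-2\sum_{r\text{ odd}}f_{2kr}\ \ge\ \frac1{9\pi k}\ \ge\ \frac{2\sqrt\nu}{9\pi^2}\ \ge\ \frac{\sqrt\nu}{45}.\qquad∎
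$$

## Appendix B: Classical hardness

This appendix proves Theorem 1. All distances are total variation distances.

### B.1 Reduction to guessing

The *muted* environment treats every guess as wrong. It can be coupled to the real one until the first correct guess. So the probability of a reward equals the probability that some guess in the muted run is $\sigma$.

Consider a procedure that reads at most $d$ bits of $c$ and generates a run with at most $q$ guesses. Suppose that this run, jointly with $z$, is within distance $\eta$ of the muted run. By Lemma 1, the guesses of the procedure are independent of the uniform key. Hence

$$
\Pr[\text{reward}]\le\frac q{NA}+\eta. \tag{7}
$$

It remains to give such procedures with $\eta\le1/(NA)$. We may assume $q\le NA$. Each episode contains at most one guess and at most one probe visit.

### B.2 The family $\mathcal K_1$

Draw in advance the pairs $(x,r)$ for the first $2N$ probe visits. They are independent and uniform on a set of size at least $N^2/4$. Given the earlier pairs, each is a repeat with probability at most $8/N$. The probability of more than $d$ repeats is therefore at most

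$$
\binom{2N}{d}\Big(\frac8N\Big)^d\le\Big(\frac{16\mathrm e}{d}\Big)^d\le\frac1{2N},
$$

because $d=\Omega(n)$.

At a new pair, the answer bit is uniform and independent of $z$ and of the past, so the procedure tosses a coin. At a repeated pair, it reads $c_i$. It then returns the earlier bit, flipped if the type is 0 and the action differs from the earlier one. It stops if this would need more than $d$ reads. This gives (7) with $\eta\le1/(2N)$.

### B.3 A single probe of $\mathcal K_2$

Put $Q=\lfloor N/(32k)\rfloor$. Let $\Lambda_b$ be the law of the first $Q$ indices $j$ that a probe of type $b$ returns to odd actions, averaged over its table.

**Lemma 3.** *The distance between $\Lambda_0$ and $\Lambda_1$ is at most $2N^{-4}$.*

*Proof.* A *trial* draws a uniform $j\in[N]$ and accepts it with probability $p_j$. For a fixed good table, the accepted indices in an infinite sequence of trials are independent samples of the answer to an odd action. Consider the full record of the first $M=kN/8$ trials.

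First let the table have law $\mu_b^{\otimes N}$, without conditioning. The indices drawn do not depend on $b$. Some index is drawn more than $k$ times with probability at most

$$
N\binom MkN^{-k}\le N(\mathrm e/8)^k\le N^{-4}.
$$

Otherwise, given the indices, each pattern of acceptances has probability

$$
\prod_j\mathbb E_{\mu_b}\big[p^{y_j}(1-p)^{t_j-y_j}\big],
$$

where index $j$ was drawn $t_j\le k$ times and accepted $y_j$ times. By Lemma 2, this does not depend on $b$. The two records are therefore within distance $N^{-4}$. Conditioning the table on being good moves each law by at most $4\exp(-2N^{1/3})$.

For a good table, the trials accept independently with probability at least $\nu-N^{-1/3}\ge1/(2k^2)$. The expected number of acceptances is at least $N/(16k)\ge2Q$. By the Chernoff bound, there are fewer than $Q$ with probability at most $\exp(-N/(128k))$. Outside this event, the record determines the first $Q$ answers.

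The distance is thus at most $N^{-4}+8\exp(-2N^{1/3})+2\exp(-N/(128k))$, which is at most $2N^{-4}$ for large $n$. ∎

### B.4 The family $\mathcal K_2$

Given $z$, we can generate each probe in the following equivalent order. First draw the list of its first $Q$ answers to odd actions from $\Lambda_{b(x)}$. If the list runs out, draw the table from its conditional law given the list and the type, and use it for all later answers.

Modify this process by drawing every list from $\Lambda_0$. If a list is impossible for the true type, use any good table of that type. By Lemma 3, the joint law of $z$ and the muted run changes by at most $2JN^{-4}\le2N^{-3}$. In the modified muted process, a bit of $c$ is needed only when a probe receives its $(Q+1)$-st odd action.

*Agents with a simulator.* If $q\le dQ$, at most $d$ lists run out. Since $d=\Omega(n)$ and $Q=\Omega(N/n)$, we have $dQ\ge\alpha N$ for a constant $\alpha>0$. So (7) holds for $q\le\alpha N$, with $\eta=2N^{-3}\le1/(NA)$.

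*Agents without a simulator.* Draw in advance the first $q\le NA$ probes to be visited. They are independent and uniform. A given probe occurs more than $Q$ times with probability at most

$$
\Big(\frac{\mathrm e q}{JQ}\Big)^Q\le\Big(\frac{2\mathrm eA}{Q}\Big)^Q\le2^{-Q},
$$

because $A/Q=O(1/n)$. The procedure that stops when a list runs out reads no bit of $c$. It gives (7) with $\eta=2N^{-3}+N2^{-Q}\le1/(NA)$. This completes the proof of Theorem 1. ∎

## Appendix C: Limits of measured access

### C.1 Proof of Theorem 3

We write the noise as a classical mixture, a device used in metrology [19]. On a qubit, $\mathcal D_\lambda$ applies the Pauli operator $Z$ with probability $(1-\lambda)/2$, and otherwise does nothing. This has no effect on classical steps.

Let $\omega\in\{0,1\}^T$ record these choices in the first $T$ steps, and let $\beta_\lambda$ be its law. The conditional probability $h(\omega)\in[0,1]$ of $X$ does not depend on $\lambda$. By the Cauchy–Schwarz inequality,

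$$
P_\lambda(X)^2\le\sum_\omega\frac{\beta_\lambda(\omega)^2}{\beta_0(\omega)}\cdot\sum_\omega\beta_0(\omega)h(\omega)^2\le(1+\lambda^2)^TP_0(X).
$$

Suppose an agent finds an optimal policy with probability $1/2$ in $T\le\sqrt N$ steps. Let it finish its current episode and play one more with its output policy. Let $X$ be the event that it is ever rewarded. At $\lambda=0$ a classical agent can imitate it, so Theorem 1 gives $P_0(X)\le(T+3)/(2N)$. Thus

$$
\frac14\le \exp(\lambda^2T)\,\frac{\sqrt N+3}{2N},
$$

and $T=\Omega(\lambda^{-2}\log N)$. ∎

### C.2 Proof of Theorem 4

The classical agent stores the density matrix of the quantum agent. To imitate a step at state $s$, it draws $m$ fresh samples for each action and forms the empirical laws $\hat P(\cdot|s,a)$. It then applies (1) with $\hat P$ in place of $P$, and samples the outcome.

For each possible successor,

$$
\mathbb E\Big(\sqrt{\hat P}-\sqrt P\Big)^2\le\frac{\mathbb E(\hat P-P)^2}{P}\le\frac1m .
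$$

Let $U$ and $\hat U$ be the isometries (2) for $P$ and $\hat P$. Take any unit vector $|\psi\rangle=\sum_a|a\rangle|\psi_a\rangle$ of the carrier and a reference system. Then

$$
\mathbb E\big\|(U-\hat U)|\psi\rangle\big\|^2
=\sum_a\|\psi_a\|^2\sum_{s'}\mathbb E\Big(\sqrt{\hat P(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2\le\frac Bm .
$$

The trace distance between pure states is at most the norm of their difference. By convexity and monotonicity, the true step and the averaged imitation differ by at most $\sqrt{B/m}$ in trace distance on every input.

The samples are fresh at each step, so the errors add up to at most $T\sqrt{B/m}$. Take $m=\lceil BT^2/\delta^2\rceil$. The imitation uses $TAm$ calls. Every state it visits is the initial state or one of the samples. ∎

## Appendix D: Learning an outlier policy

This appendix proves Theorem 5.

### D.1 The quantum agent

We use the reduction from imitation learning to online learning [21], with the overlap test in place of a teacher. For any gains $g_1,\dots,g_K:\Pi\to[0,1]$, the exponential weights rule chooses distributions $w_t$ on $\Pi$, each depending only on earlier gains, such that

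$$
\sum_{t=1}^KX_t\le\sqrt{\tfrac12K\ln|\Pi|},\qquad
X_t=g_t(\pi^*)-\sum_\pi w_t(\pi)g_t(\pi) \tag{8}
$$

[22, Theorem 2.2]. Let $\bar\pi_t$ be the policy that draws a fresh $\pi\sim w_t$ at each step and plays $\pi(s)$. Let $\epsilon_t$ be its loss in expected reward relative to the optimum.

In episode $t$, the agent picks a uniform $h\in[H]$ and follows $\bar\pi_t$ until it reaches the state $s$ at step $h$. There it tests a uniformly random pair of distinct actions, and it finishes the episode arbitrarily. It sets $g_t(\pi)=1$ if $Y=0$ and $\pi(s)$ belongs to the pair, and $g_t(\pi)=0$ otherwise. By (3),

$$
\mathbb E[g_t(\pi)\mid s]=\frac{1-\lambda\bar F_s(\pi(s))}{A}.
$$

Telescoping $V^*$ along an episode of $\bar\pi_t$ gives $\epsilon_t=\sum_h\mathbb E\,\Delta(s_h,a_h)$. By (5) and Jensen's inequality,

$$
\mathbb E[X_t\mid\text{past}]\ \ge\ \frac{\lambda\theta}{AH}\sum_h\mathbb E\,\Delta(s_h,a_h)^2\ \ge\ \frac{\lambda\theta\,\epsilon_t^2}{AH^2}.
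$$

Since $X_t\in[-1,1]$, the Azuma–Hoeffding inequality gives

$$
\sum_t\mathbb E[X_t\mid\text{past}]\le\sum_tX_t+\sqrt{2K\ln(1/\delta)}
$$

with probability at least $1-\delta$. Together with (8), this yields

$$
\Big(\frac1K\sum_t\epsilon_t\Big)^2\le\frac1K\sum_t\epsilon_t^2\le\frac{3AH^2}{\lambda\theta}\sqrt{\frac{\ln(|\Pi|/\delta)}{K}} .
$$

For the stated number $K$ of episodes, the right side is at most $\epsilon^2$. The mixture that starts each episode by choosing one of the $\bar\pi_t$ uniformly is then $\epsilon$-optimal.

### D.2 The combination lock

The actions are the elements of $\mathbb Z_3$. Put $R=H9^H$. Draw a uniform key $\sigma\in\mathbb Z_3^H$, and independent uniformly random functions $\chi_h:[R]\to\{0,1\}$ for $h\in[H]$.

A state at step $h$ is $(h,u,r,y)$. The cue $u\in\mathbb Z_3$ and the tag $r\in[R]$ are fresh and uniform. The bit $y$ equals $\chi_h(r)\oplus1$ if the state is *alive*, and $\chi_h(r)$ if it is *dead*. The first state is alive. The next state is alive exactly when the current one is alive and the action is $u+\sigma_h$. By the same rule, the last action leads to one of two terminal states, and the live one gives reward 1.

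Let $\Pi$ consist of the $3^H$ policies $(h,u,r,y)\mapsto u+\sigma'_h$. The policy with $\sigma'=\sigma$ is optimal from every state. At each state, the other two actions have the same transition law. So this policy is a $1/4$-outlier.

Each classical episode makes one guess $(a_h-u_h)_{h\in[H]}$ at the key. Mute the environment by always entering the dead terminal state. Until a tag repeats at the same step number, the observed bits $y$ are uniform and independent of $\sigma$ and of the past. Such a repeat occurs within $q$ episodes with probability at most $Hq^2/(2R)$. As in Appendix B.1, the probability of a reward is at most

$$
q\,3^{-H}+\tfrac12q^2\,9^{-H}.
$$

This is at most $2q\,3^{-H}$ for $q\le3^H$, and for larger $q$ the claim is trivial. ∎
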